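# The Limits of Additional Parameters in the Quantitative Kendall Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bednorz improved the quantitative Kendall theorem by using the mean increment as an additional parameter. We ask how much further parameters can give. Suppose that the increment law has a bounded exponential moment of order $\varepsilon$, that its mass at $1$ is bounded away from $0$ and $1$, and that its other masses are $O(\varepsilon)$. Its renewal sequence then converges with a gap at least of order $\varepsilon$, whereas Bednorz's bound gives $\varepsilon^3$. We prove that, for every such law, the exact expectations of $m$ further functions of the increment, however chosen, cannot guarantee a gap above $O(m^{4/3}\varepsilon^{5/3})$. The exponent $5/3$ is sharp: it is reached with $O(\log\log(1/\varepsilon))$ suitably chosen tail probabilities. Any fixed number of moments leaves the order $\varepsilon^3$ unchanged. We apply the results to Markov chains with an atom.

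## 1. Introduction

Consider a Markov chain $(X_n)_{n\ge0}$ with kernel $P$ on a measurable space $(\mathcal S,\mathcal B)$, satisfying the following conditions.

1. *Atom.* There are $C\in\mathcal B$ and a probability $\nu$ with $P(x,\cdot)=\nu$ for all $x\in C$.
2. *Drift.* There are $V\ge1$, $0<\lambda<1$ and $K<\infty$ with $PV\le\lambda V$ off $C$ and $PV\le K$ on $C$.
3. *Strong aperiodicity.* $\nu(C)\ge\beta>0$.

The chain has a stationary law $\pi$. Its convergence rate $\rho_V$ is the spectral radius of $P-1\otimes\pi$ in the norm $\sup|f|/V$. Write $R=\lambda^{-1}=e^\varepsilon$. For fixed $K$ and $\beta$, the lower bounds on $1-\rho_V$ of Baxendale [1] and Bednorz [2] are of order $\varepsilon^3$. Bednorz's improvement comes from bringing one more number into the estimate, namely $\pi(C)$.

Some chains really are this slow, so the most one can ask of additional parameters is that they recognise the fast chains. We measure how well they can do so for *diffuse* return times. Roughly, these are return times whose law, apart from its mass at $1$, is spread over about $1/\varepsilon$ values. For every such law and for bounded $K$, the best guarantees on $1-\rho_V$ are as follows.

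| Information added to that of [2] | Best guaranteed order |
|---|---|
| a fixed number of moments of the return time | $\varepsilon^3$ |
| a fixed number $m$ of optimally chosen expectations | $\varepsilon^{5/3+o(1)}$, where $o(1)\to0$ as $m\to\infty$ |
| the whole law | $\varepsilon$ |

Section 2 contains the definitions and statements. The main result, the barrier at $5/3$, is proved in Section 3, and its sharpness in Section 4. Section 5 treats moments and compares the results with earlier bounds, and Section 6 returns to Markov chains. Appendix A collects two technical estimates. They are used in Appendix B to find the exact order guaranteed by $m$ moments for a two-state chain.

## 2. The atomic case

By a *law* we mean a probability sequence $a=(a_n)_{n\ge1}$, and we write $a(z)=\sum a_nz^n$. Its renewal sequence is given by $\sum u_nz^n=1/(1-a(z))$, and $u_\infty$ is the reciprocal of its mean. Let $r(a)$ be the radius of convergence of $\sum(u_n-u_\infty)z^n$. The *gap* of $a$ is
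$$\gamma(a)=\min\{\varepsilon,\log r(a)\}.$$
If $b$ is the law of the return time to $C$, then by [1, Proposition 4.1 and inequality (2)],
$$b_1\ge\beta,\qquad b(R)\le RK,\qquad \rho_V\le e^{-\gamma(b)}.\tag{2.1}$$
The mean of $b$ is $1/\pi(C)$.

Kendall [8] proved that $r(b)>1$. Explicit bounds in terms of $\beta$, $R$ and $b(R)$ are due to Meyn and Tweedie [10] and Baxendale [1], and Bednorz [2, Theorem 2.8 and Corollary 2.9] added the mean. Better bounds are known under conditions on the entire hazard rate [3].

On the negative side, Baxendale [1, Section 3.1] used the laws $\beta z+(1-\beta)z^k$ to show that the order $\varepsilon^3$ occurs; see also Jerison [7, Section 1.6]. Qin and Hobert [13] study the best bound that a list of drift and minorization constants can yield, by looking for the slowest chain with those constants. We adopt their point of view and allow the list to be extended.

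Fix $0<\beta\le1/2$, $L>1$ and $M>0$, and let $0<\varepsilon\le1/4$. Unless stated otherwise, the constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on $\beta,L,M$.

**Definition 2.1.** A law $b$ is *diffuse* if
$$\beta\le b_1\le1-\beta,\qquad b(R)\le L,\qquad b_n\le M\varepsilon\quad(n\ge2).$$
Let $F$ be a finite family of real $b$-integrable functions on the positive integers. Denote by $\mathcal K(b,F)$ the set of all laws $a$, diffuse or not, such that
$$a_1=b_1,\qquad a(R)=b(R),\qquad \sum na_n=\sum nb_n,\qquad \sum f(n)a_n=\sum f(n)b_n\quad(f\in F).$$
Put
$$\Gamma(b,F)=\inf_{a\in\mathcal K(b,F)}\gamma(a).$$

A theorem that uses only these data applies equally to all of $\mathcal K(b,F)$. Hence $\Gamma(b,F)$ is the best gap that such a theorem can give for $b$. The case $F=\emptyset$ is the setting of [2, Corollary 2.9].

Diffuse laws are fast, and one quadratic quantity is enough to see this.

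**Proposition 2.2.** *Let $b$ be diffuse. If $a\in\mathcal K(b,\emptyset)$ and $\sum_{n\ge2}a_n^2\le M\varepsilon$, then $\gamma(a)\asymp\varepsilon$. In particular $\gamma(b)\asymp\varepsilon$.*

Our main result says that a few linear quantities are never enough, even if they are selected with full knowledge of $b$.

**Theorem 2.3.** *Let $b$ be diffuse, let $m\ge1$, and let $F$ be any family of at most $m$ $b$-integrable functions. Then*
$$\Gamma(b,F)\lesssim m^{4/3}\varepsilon^{5/3}.$$
*The bound holds for some $a\in\mathcal K(b,F)$ that differs from $b$ only at finitely many points of the support of $b$.*

The exponent $5/3$ cannot be raised. Let $T_m(b)$ be the supremum of $\Gamma(b,F)$ over all families of at most $m$ indicators $\mathbf 1_{\{n>t\}}$.

**Theorem 2.4.** *There is an integer $m_0=m_0(\beta,L,M)$ such that, for every diffuse $b$ and $1\le m\le1/\varepsilon$,*
$$m^{2/3}\,\varepsilon^{\frac53+\frac43(\frac23)^{\lfloor m/m_0\rfloor}}\ \lesssim\ T_m(b)\ \lesssim\ m^{2/3}\varepsilon^{5/3}.$$
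*In particular $T_m(b)\asymp m^{2/3}\varepsilon^{5/3}$ when $3m_0\log\log(1/\varepsilon)\le m\le1/\varepsilon$.*

The most direct continuation of [2] would use higher moments, or more real values of the generating function. These are much less effective. Let $F_m=\{n,n^2,\dots,n^m\}$.

**Theorem 2.5.** *Let $b$ be diffuse and $m\ge1$.*

*(i) We have $\varepsilon^3\lesssim\Gamma(b,F_m)\le B_m\varepsilon^3$, where $B_m$ depends only on $m,\beta,L,M$.*

*(ii) If in addition $M^{-1}\varepsilon R^{-2n}\le b_n\le M\varepsilon R^{-2n}$ for all $n\ge2$, then*
$$\Gamma(b,F_m)\asymp\min\{m^2\varepsilon^3,\ \sqrt m\,\varepsilon^2,\ \varepsilon\}.$$
*The order is the same if $F_m$ is enlarged by any $m$ functions $r_i^n$ with $r_i\in[1,R]$.*

## 3. Proof of main result

We first reduce the problem to the unit circle. Put
$$\Delta_a(\theta)=\sum_na_n(1-\cos n\theta).$$
A diffuse law satisfies $\sum_{n>t}b_n\ge\beta-M\varepsilon t$. Taking $t=\beta/(2M\varepsilon)$ shows that its mean is at least $\kappa/\varepsilon$, where $\kappa=\beta^2/(4M)$. If diffuse laws exist at all, Jensen's inequality gives $\kappa<L$. Set $c_0=\kappa/(4L)<1/4$.

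**Lemma 3.1.** *If $b$ is diffuse and $a\in\mathcal K(b,\emptyset)$, then*
$$\gamma(a)\asymp\varepsilon\min_{c_0\varepsilon\le\theta\le\pi}\Delta_a(\theta).$$

**Proof.** Call the minimum $\delta$, so that $0<\delta\le2$. In $|z|<R$, the singularities of $\sum(u_n-u_\infty)z^n$ are exactly the roots $z\ne1$ of $a(z)=1$.

Let $\tau$ have law $a$ and put $Y=\varepsilon\tau$. Then $\mathbf EY\ge\kappa$ and $\mathbf EY^2\le\mathbf Ee^Y\le L$. For $|w|\le1/2$ we have $|e^{wY}-1-wY|\le2|w|^2e^Y$. Since $\mathbf E|e^{i\theta\tau}-1|^2=2\Delta_a(\theta)$, the Cauchy–Schwarz inequality gives
$$\big|a(e^{i\theta+\varepsilon w})-1-\mathbf E(e^{i\theta\tau}-1)-w\mathbf EY\big|\le|w|\sqrt{2L\Delta_a(\theta)}+2L|w|^2.\tag{3.1}$$

Let $z=e^{\varepsilon s+i\theta}\ne1$ be a root with $0\le s<1$. By symmetry we may take $0\le\theta\le\pi$. Inequality (3.1) at angle $0$ shows that $a(e^{\varepsilon w})\ne1$ for $0<|w|<2c_0$. So $\theta<c_0\varepsilon$ forces $s\ge c_0$. If instead $\theta\ge c_0\varepsilon$, then by convexity
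$$1=\mathbf Ee^{sY}\cos\theta\tau\le\mathbf Ee^{sY}-\Delta_a(\theta)\le1+s(L-1)-\delta.$$
In both cases $s\gtrsim\delta$, which proves the lower bound.

Since $\gamma(a)\le\varepsilon$, in the upper bound we may assume that $\delta$ is small. Let $\theta$ attain the minimum. On the circle $|w|=3\sqrt\delta/\kappa<c_0$ we have $|w\mathbf EY|\ge3\sqrt\delta$, while $|\mathbf E(e^{i\theta\tau}-1)|\le\sqrt{2\delta}$ and the right side of (3.1) is $O(\delta)$. Rouché's theorem gives a root $z=e^{i\theta+\varepsilon w}$ with $w$ inside this circle. Its argument lies in $(0,2\pi)$, so $z\ne1$. Taking real parts in (3.1) gives $\operatorname{Re}w=O(\delta)$. ∎

We shall often use the contribution of $a_1\ge\beta$:
$$\Delta_a(\theta)\ge\beta(1-\cos\theta)\gtrsim\theta^2\qquad(0\le\theta\le\pi).\tag{3.2}$$
With Lemma 3.1 it recovers the known order $\Gamma(b,F)\gtrsim\varepsilon^3$.

To prove Theorem 2.3 we must move nearly all the mass on $\{n\ge2\}$ close to a lattice, without changing the given expectations. Nothing is known about the functions in $F$, so we begin by finding good coordinates for them. The next lemma combines the positions of Lewis [9] and Forster [6]. It is an $\ell^1$ analogue of the reweighting lemma of Cohen et al. [4, Lemma 1].

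**Lemma 3.2.** *Let $(v_n)_{n\in S}$ be finitely many nonzero vectors in $\mathbb R^d$, and let $\omega>0$. There is a subspace $H$ with a Euclidean norm $|\cdot|$ for which the following holds. Put $S_0=\{n:v_n\in H\}$, and for $n\in S_0$ put $e_n=v_n/|v_n|$ and $w_n=\min\{|v_n|,\omega\}$. Then*
$$\sum_{n\in S_0}w_n\,e_n\otimes e_n=I_H,\qquad \omega\,\#(S\setminus S_0)+\sum_{n\in S_0}w_n\le d.\tag{3.3}$$

**Proof.** Among the subspaces satisfying $\omega\,\#\{n:v_n\notin H\}\le d-\dim H$, which include $\mathbb R^d$, choose one of least dimension $k$. If $k=0$ we are done. Otherwise minimality shows that every $H'\subset H$ of codimension $i\ge1$ in $H$ satisfies $\omega\,\#\{n\in S_0:v_n\notin H'\}>i$. The counts take finitely many values, so for some $\eta>0$
$$\omega\,\#\{n\in S_0:v_n\notin H'\}\ge(1+\eta)i.\tag{3.4}$$

Fix a Euclidean norm $\|\cdot\|$ on $H$ and let $\psi(r)=\int_0^r\min\{1,\omega/t\}\,dt$. We claim that
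$$\Psi(T)=\sum_{n\in S_0}\psi(\|Tv_n\|)-\log|\det T|$$
attains its minimum over invertible maps $T$ of $H$.

Take a minimizing sequence, with singular values $e^{s_1}\ge\dots\ge e^{s_k}$. Pass to a subsequence along which the right singular vectors converge to an orthonormal basis $q_1,\dots,q_k$. Let $i(n)$ be the least $i$ with $\langle v_n,q_i\rangle\ne0$. Eventually $\|Tv_n\|\ge ce^{s_{i(n)}}$ for some $c>0$, and hence $\psi(\|Tv_n\|)\ge\omega s_{i(n)}^+-\text{const}$. By (3.4), $\omega\,\#\{n:i(n)\le i\}\ge(1+\eta)i$ for each $i$. Summation by parts gives
$$\Psi(T)\ge(1+\eta)\sum_is_i^+-\sum_is_i-\text{const}=\eta\sum_is_i^++\sum_is_i^--\text{const}.$$
So the $s_i$ stay bounded, and the claim follows.

Let $T$ be a minimizer and set $|v|=\|Tv\|$. Differentiate $\Psi((I+tA)T)$ at $t=0$ for arbitrary $A$. Since $r\psi'(r)=\min\{r,\omega\}$, this gives the first identity in (3.3). Its trace is $\sum w_n=k$, and the inequality follows from the choice of $H$. ∎

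The following construction applies to every law.

**Proposition 3.3.** *Let $b$ be a law, $\sigma=\sup_{n\ge2}b_n$, and $h\ge4$ a real number. Let $f_1\equiv1,f_2,\dots,f_d$ be $b$-integrable. There are a law $a$ with the same expectations of $f_1,\dots,f_d$ and an angle $\theta\in[2\pi/h,4\pi/h]$ such that*
$$\Delta_a(\theta)\le100\,h^{-2}+2600\,\sigma d^2h.$$
*The law $a$ differs from $b$ only at finitely many points $n\ge h$ with $b_n>0$.*

**Proof.** Choose $N$ with $\sum_{n>N}b_n\le h^{-2}$, and let $S=\{n:h\le n\le N,\ b_n>0\}$. Write $f=(f_1,\dots,f_d)$. Apply Lemma 3.2 with
$$v_n=b_nf(n),\qquad\omega=\frac1{144\,dh}.$$
For $n\in S_0$ let $p_n=b_nw_n/|v_n|\le b_n$, so that $p_nf(n)=w_ne_n$. Put $p_n=0$ for all other $n$. Only the mass $p_n$ will be moved. By (3.3), at most $d/\omega$ points of $S$ have $p_n<b_n$.

*Step 1: a random modulation.* For $n\in S_0$ put
$$t_n=\frac{w_n}{\omega}+h^{-2},\qquad\Theta_n(\theta)=\sum_{k\in\mathbb Z}e^{-k^2t_n}e^{ikn\theta}.$$
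This is the heat kernel of the circle evaluated at $n\theta$, so it is positive. Its width depends on $n$: points with a large weight $w_n$ are modulated gently.

Let $\theta$ be uniform on $[2\pi/h,4\pi/h]$. For $k\ge1$, the variable $k\theta$ ranges over an interval covered by at most $k/h+1$ periods. So every $2\pi$-periodic $G\ge0$ satisfies
$$\mathbf EG(k\theta)\le\Big(1+\frac hk\Big)\frac1{2\pi}\int_0^{2\pi}G.\tag{3.5}$$

Let $(\xi_n)$ be unit vectors in a Hilbert space. We use (3.5), Parseval's identity, the bound $xe^{-2k^2x}\le1/(2ek^2)$ and $\sum w_n\le d$ to get
$$\begin{aligned}\mathbf E\Big\|\sum_{S_0}w_ne^{-k^2t_n}e^{ikn\theta}\xi_n\Big\|^2&\le\Big(1+\frac hk\Big)e^{-2k^2/h^2}\sum_{S_0}w_n^2e^{-2k^2w_n/\omega}\\&\le e^{1/8}\,\frac hk\cdot\frac{\omega d}{2ek^2}\le\frac1{576\,k^3}.\end{aligned}$$
The second line also uses $(1+x)e^{-2x^2}\le e^{1/8}$. The same bound holds for $-k$. By Minkowski's inequality,
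$$\Big(\mathbf E\Big\|\sum_{S_0}w_n(\Theta_n-1)\xi_n\Big\|^2\Big)^{1/2}\le\frac1{12}\sum_{k\ge1}k^{-3/2}\le\frac14.\tag{3.6}$$

*Step 2: choice of $\theta$.* Define
$$y=\sum_{S_0}w_n(\Theta_n-1)e_n,\qquad A=\sum_{S_0}w_n\Theta_n\,e_n\otimes e_n,\qquad Z=\sum_{S_0}p_n\Theta_n(1-\cos n\theta).$$
Apply (3.6) with $\xi_n=e_n$, and with $\xi_n=e_n\otimes e_n$ in the Hilbert–Schmidt norm. Each of the events $|y|>1/2$ and $\|A-I_H\|_{HS}>1/2$ then has probability at most $1/4$. Since $n\ge h$ on $S_0$, inequality (3.5) with $k=n$ gives
$$\mathbf EZ\le2\sum_{S_0}p_n(1-e^{-t_n})\le2(\sigma d/\omega+h^{-2}).$$
We can therefore fix $\theta$ with
$$|y|\le\tfrac12,\qquad\|A-I_H\|_{HS}\le\tfrac12,\qquad Z\le8(\sigma d/\omega+h^{-2}).$$

*Step 3: exact correction.* Let $x=A^{-1}y$, so that $|x|\le1$. Set $a_n=b_n$ off $S_0$, and
$$a_n=b_n-p_n+p_n\Theta_n\big(1-\langle e_n,x\rangle\big)\qquad(n\in S_0).$$
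These numbers are nonnegative, and
$$\sum_n(a_n-b_n)f(n)=\sum_{S_0}w_n\big(\Theta_n-1-\Theta_n\langle e_n,x\rangle\big)e_n=y-Ax=0.$$
As $f_1\equiv1$, the sequence $a$ is a law with the required expectations.

The moved mass contributes at most $2Z$ to $\Delta_a(\theta)$. The unmoved mass $b_n-p_n$ contributes at most $8\pi^2h^{-2}$ from $n=1$, at most $2\sigma h$ from $2\le n<h$, at most $2\sigma d/\omega$ from $S$, and at most $2h^{-2}$ from $n>N$. The total is at most $(8\pi^2+18)h^{-2}+(2592d^2+2)\sigma h$. ∎

**Proof of Theorem 2.3.** Let $h=(m^2\varepsilon)^{-1/3}$, so the bound to be proved is $O(\varepsilon h^{-2})$. If $h<4$, take $a=b$. Otherwise apply Proposition 3.3 to the functions $1$, $n$, $R^n$ and those in $F$. Here $d\le m+3$ and $\sigma\le M\varepsilon$. We obtain $a\in\mathcal K(b,F)$ and $\theta\in[c_0\varepsilon,\pi]$ with
$$\Delta_a(\theta)\lesssim h^{-2}+\varepsilon m^2h=2h^{-2}.$$
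Lemma 3.1 completes the proof. ∎

## 4. Sharpness of the exponent

Throughout this section $b$ is diffuse. Put $\Lambda=\log(2L/\beta)>1$ and $k_0=\lceil240M\Lambda/\beta^2\rceil$. By Markov's inequality, every $a\in\mathcal K(b,\emptyset)$ satisfies
$$\sum_{2\le n\le\Lambda/\varepsilon}a_n\ge\beta/2.\tag{4.1}$$

Let $\|x\|$ denote the distance from $x$ to $2\pi\mathbb Z$. Let $J$ be a block of $W$ consecutive integers and put $\eta=\min\{1,\theta W\}/k_0$. If $0<\theta\le\eta$, then
$$\#\{n\in J:\|n\theta\|\le2\eta\}\le(\theta W+2)\Big(\frac{4\eta}\theta+1\Big)\le5\eta\Big(W+\frac2\theta\Big)\le\frac{15W}{k_0}.\tag{4.2}$$
In the first bound, one factor counts the relevant multiples of $2\pi$ and the other counts the points $n\theta$ near each of them.

**Proof of Proposition 2.2.** Take $W=\lfloor\Lambda/\varepsilon\rfloor$ and $J=\{2,\dots,W+1\}$. If $W<k_0$, then $\varepsilon\gtrsim1$ and (3.2) suffices. Otherwise (4.2) applies for $c_0\varepsilon\le\theta\le1/k_0$. By the Cauchy–Schwarz inequality, the set counted there has $a$-mass at most $(15M\varepsilon W/k_0)^{1/2}\le\beta/4$. With (4.1) this gives $\Delta_a(\theta)\gtrsim\eta^2\gtrsim1$. For $\theta\ge1/k_0$ use (3.2). Now apply Lemma 3.1. ∎

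**Lemma 4.1.** *Let $k\ge k_0$ be an integer and $k\le W\le1/\varepsilon$. There are $k+1$ tail probabilities such that every law $a$ sharing them with $b$ satisfies*
$$\Delta_a(\theta)\gtrsim\varepsilon W\min\{1,\theta W\}^2\qquad\text{for }0<\theta\le\frac k{k_0W}.$$

**Proof.** Let $\ell=\lfloor W/k\rfloor$. Since $W/2\le k\ell\le W$, we may assume that $W=k\ell$. The integers in $[2,\Lambda/\varepsilon]$ are covered by at most $2\Lambda/(\varepsilon W)$ blocks of length $W$ in $[2,\infty)$. By (4.1), one of them, $J$, has $b$-mass at least $\beta\varepsilon W/(4\Lambda)$. Divide $J$ into $k$ cells of length $\ell$. Their masses are determined by $k+1$ tail probabilities.

In the stated range we have $\theta\ell\le\eta$. By (4.2), the points of $J$ with $\|n\theta\|\le2\eta$ carry $b$-mass at most $15M\varepsilon W/k_0\le\beta\varepsilon W/(8\Lambda)$. So the cells containing a point with $\|n\theta\|>2\eta$ have total mass $\gtrsim\varepsilon W$, under $b$ and hence under $a$. Every point of these cells has $\|n\theta\|>\eta$, so $1-\cos n\theta\gtrsim\eta^2$ there. ∎

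**Proof of Theorem 2.4.** *Lower bound.* Let $m_0=2k_0+2$. For $m<m_0$ the claim is the bound $\Gamma\gtrsim\varepsilon^3$. Otherwise put $k=\lfloor m/2\rfloor$ and $s=\lfloor m/m_0\rfloor$. Define $\delta\in(0,1]$ and $W_0,\dots,W_s$ by
$$\delta^{\frac32-(\frac23)^s}=k\varepsilon,\qquad W_i=\varepsilon^{-1}\delta^{1-(\frac23)^{s-i}}.$$
Then
$$k\delta^{-1/2}=W_0\le W_1\le\dots\le W_s=1/\varepsilon,\qquad\varepsilon W_i^3/W_{i+1}^2=\delta.$$

Use Lemma 4.1 with $(k,W_0)$, and with $(k_0,W_i)$ for $1\le i<s$. This takes at most $k+1+(s-1)(k_0+1)\le m$ tail probabilities. The $i$-th application gives
$$\Delta_a(\theta)\gtrsim\varepsilon W_i(W_i/W_{i+1})^2=\delta\qquad\text{for }c_0/W_{i+1}\le\theta\le1/W_i.$$
For $i=0$ the range extends up to $k/(k_0W_0)=\sqrt\delta/k_0$, and beyond that point (3.2) gives the same bound. Hence $\Delta_a\gtrsim\delta$ on $[c_0\varepsilon,\pi]$, with a constant independent of $s$. Lemma 3.1 yields $T_m(b)\gtrsim\varepsilon\delta$. The claim follows from $(\frac32-x)^{-1}\le\frac23+\frac43x$ for $0\le x\le1$.

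*Upper bound.* Let $F$ consist of at most $m$ tail indicators, and let $E$ be the span of $1$, $n$, $R^n$ and $F$. Put $h=1+\lceil(m\varepsilon)^{-1/3}\rceil$ and $S=\{2,\dots,N\}$, where $\sum_{n>N}b_n\le h^{-2}$. Among the laws $a\in\mathcal K(b,F)$ equal to $b$ off $S$, minimize the mass of $\{n\in S:h\nmid n\}$. By linear programming duality, the minimum is
$$\max\Big\{\sum_Sb_nf(n):\ f\in E,\ f(n)\le\mathbf 1_{\{h\nmid n\}}\text{ on }S\Big\}.$$

The thresholds of $F$ cut $S$ into at most $m+1$ blocks, and on each block $f$ is convex or concave. So $\{f>0\}$ consists of at most $2(m+1)$ runs of consecutive integers. No run contains a multiple of $h$, so the maximum is at most $2(m+1)hM\varepsilon$. The minimizing law therefore satisfies
$$\Delta_a(2\pi/h)\lesssim h^{-2}+mh\varepsilon\lesssim(m\varepsilon)^{2/3},$$
and Lemma 3.1 applies. ∎

## 5. Comparing with the previous bounds

Baxendale's example is a law that is itself slow, so it does not decide whether the mean helps for other laws. Theorem 2.5(i) shows that the order $\varepsilon^3$ in [2, Corollary 2.9] is the best obtainable from its data for *every* diffuse law.

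The proof uses a duality argument familiar from positive quadrature; see Wilson [14] and Mhaskar, Narcowich and Ward [11].

**Lemma 5.1.** *Let $E$ be the span of $1$, $n$, $R^n$ and $F$. Let $n\mapsto n^*$ map $\{2,3,\dots\}$ into itself, and let $b^*$ be the image of $(b_n)_{n\ge2}$. Suppose that*
$$\sum_{n\ge2}b_n|f(n)-f(n^*)|\le\frac12\sum_{n\ge2}b_n|f(n)|\qquad(f\in E).\tag{5.1}$$
*Then some $a\in\mathcal K(b,F)$ satisfies $a_n\le2b_n^*$ for all $n\ge2$.*

**Proof.** By (5.1) and the triangle inequality, the right side of (5.1) is at most $\|f\|_{L^1(b^*)}$. So the functional $f\mapsto\sum_{n\ge2}b_n(f(n)-f(n^*))$ has norm at most $1$ on $E\subset L^1(b^*)$. By the Hahn–Banach theorem it is represented by a sequence $\phi$ with $|\phi_n|\le1$. Take $a_1=b_1$ and $a_n=(1+\phi_n)b_n^*$ for $n\ge2$. ∎

**Proof of Theorem 2.5(i).** Only the upper bound is needed. Write the elements of $E$ as $g(\varepsilon n)$, with $g$ in the span of $1,x,\dots,x^m,e^x$, and fix a norm $\|\cdot\|$ on this span.

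There is $c_m>0$ such that $\sum_{n\ge2}b_n|g(\varepsilon n)|\ge c_m\|g\|$ whenever $b$ is diffuse and $\varepsilon\le c_m$. Otherwise, along a sequence $\varepsilon\to0$, the tight measures $\sum_{n\ge2}b_n\delta_{\varepsilon n}$ would converge to a measure $\mu$ with $\int|g|\,d\mu=0$ for some $g\ne0$. This is impossible, because $\mu$ has mass at least $\beta$ and density at most $M$, and $g$ is analytic.

Let $n^*=h\lceil n/h\rceil$ with $2\le h\le1/\varepsilon$. Since $|g'(x)|\le O_m(1)\|g\|e^x$, the left side of (5.1) is at most $O_m(1)\varepsilon h\|g\|$. So for small $\varepsilon$, (5.1) holds with $h=\lfloor c_m'/\varepsilon\rfloor$ for some $c'_m>0$. The law given by Lemma 5.1 lives on $\{1\}\cup h\mathbb N$, so $\Delta_a(2\pi/h)\le2\pi^2h^{-2}$. Lemma 3.1 gives the claim. For $\varepsilon$ bounded below it is trivial. ∎

Part (ii) is proved in Appendix B.

**Remark 5.2.** By Theorem 2.3, a guarantee of the true order $\varepsilon$ for a diffuse law needs $m\gtrsim\varepsilon^{-1/2}$ linear parameters. This includes values of $b(z)$ at complex points. By Proposition 2.2, it is enough to add the probability that two independent return times coincide.

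**Remark 5.3.** We do not determine the best exponent of $\varepsilon$ for each given $m$, only its limit $5/3$. We also leave open the best power of $m$ in Theorem 2.3, which lies between $2/3$ and $4/3$.

## 6. Applications to the geometric ergodicity

By (2.1), each lower bound on $\Gamma(b,F)$ gives a bound of the same order on $1-\rho_V$. It holds for every chain satisfying conditions 1–3 whose return law is in $\mathcal K(b,F)$.

In the other direction, the natural generalization of the parameter $\pi(C)$ is a list of stationary expectations. Theorem 2.3 limits what any such list can do.

**Theorem 6.1.** *There is $c=c(\beta,L,M)>0$ with the following property. Let $P$ satisfy conditions 1–3 with $\varepsilon\le1/4$ and a diffuse return law $b$. Let $g_1,\dots,g_m\in L^1(\pi)$, where $1\le m\le c\varepsilon^{-1/2}$. Then there is a kernel $\tilde P$ on a subset of $\mathcal S\times\mathbb Z_+$ that satisfies conditions 1–3 with the atom $\tilde C=C\times\{0\}$ and the same $\lambda,K,\beta$. Its stationary law satisfies*
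$$\tilde\pi(\tilde C)=\pi(C),\qquad\int g_i(x)\,\tilde\pi(dx,dj)=\pi(g_i)\quad(1\le i\le m),$$
*and for $x\in\tilde C$,*
$$\limsup_{n\to\infty}|\tilde P^n(x,\tilde C)-\tilde\pi(\tilde C)|^{1/n}\ge1-O(m^{4/3}\varepsilon^{5/3}).$$

**Proof.** Start the original chain in $C$ and let $\tau$ be its return time. Put
$$f_i(n)=\mathbf E\Big[\sum_{k=1}^\tau g_i(X_k)\,\Big|\,\tau=n\Big],$$
with $f_i(n)=0$ if $b_n=0$. By Kac's formula $f_i$ is $b$-integrable. Let $a$ be the law given by Theorem 2.3 for $F=\{f_1,\dots,f_m\}$. For small $c$ we have $\gamma(a)<\varepsilon$, so $\log r(a)=\gamma(a)$.

Let $\varphi_0=\mathbf 1_C$ and $\varphi_j=\mathbf 1_{\mathcal S\setminus C}P\varphi_{j-1}$, so that $\nu(\varphi_{n-1})=b_n$. On $\{(x,j):\varphi_j(x)>0\}$ define
$$\begin{aligned}\tilde P\big((x,0),dy\times\{n-1\}\big)&=\frac{a_n}{b_n}\varphi_{n-1}(y)\,\nu(dy)&&(b_n>0),\\ \tilde P\big((x,j),dy\times\{j-1\}\big)&=\frac{\varphi_{j-1}(y)}{\varphi_j(x)}P(x,dy)&&(j\ge1).\end{aligned}$$
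This chain draws an excursion length from $a$, and then follows the original excursion conditioned on that length.

The function $\tilde V(x,j)=R^j$ satisfies $\tilde P\tilde V=\lambda\tilde V$ off $\tilde C$. On $\tilde C$ we have $\tilde P\tilde V=a(R)/R=b(R)/R\le K$. Also $a_1=b_1\ge\beta$. Kac's formula and $a\in\mathcal K(b,F)$ give the identities for $\tilde\pi$. Finally, $\tilde P^n(x,\tilde C)$ is the renewal sequence of $a$, so the upper limit equals $1/r(a)$. ∎

## Appendix A

The implied constants in this appendix are absolute.

### A.1. Differences of exponential sums

The next estimate is a discrete inequality of Markov–Bernstein type. The use of a Blaschke product follows Newman [12].

**Lemma A.1.** *Suppose that $G(z)=\sum_{j\ge0}g_jz^{-j-1}$ is rational with denominator $\prod_{i=1}^d(z-q_i)$, where $1-2\varepsilon\le q_i<1$. Then for every integer $J\ge0$,*
$$\sum_{j\ge J}|g_{j+1}-g_j|\lesssim\min\Big\{d\varepsilon,\sqrt{d\varepsilon/J}\Big\}\sum_{j\ge0}|g_j|.$$

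**Proof.** Assume $\sum|g_j|=1$, so that $|G|\le1$ on $|z|\ge1$. Apply the maximum principle to $G(z)\prod\frac{z-q_i}{1-q_iz}$, and use $|1-qz|^2-|z-q|^2=(1-q^2)(1-|z|^2)$. This gives
$$|G(z)|\le\exp\Big(\frac{4d\varepsilon(1-|z|)}{\min_i|z-q_i|^2}\Big)\qquad(|z|\le1).\tag{A.1}$$
For a contour surrounding the poles,
$$g_{j+1}-g_j=\frac1{2\pi i}\oint(z-1)G(z)z^j\,dz.\tag{A.2}$$

First let $J\ge1/(d\varepsilon)$ and put $\omega=(8\pi^2d\varepsilon/J)^{1/2}$. We may assume $\omega\le\pi/2$, as otherwise the bound is trivial. On the unit circle write $z-1=\phi+\psi$, where $\psi=0$ for $|\arg z|\le\omega$, and elsewhere
$$\psi(z)=\frac{(z-e^{i\omega})(z-e^{-i\omega})}{z-1}=z-1+\frac{2(1-\cos\omega)z}{z-1}.$$
The function $\phi(e^{i\xi})$ is continuous and piecewise smooth. It satisfies $|\phi|\lesssim\min\{\omega,\omega^2/|\xi|\}$ and $|\partial_\xi\phi|\lesssim\min\{1,\omega^2/\xi^2\}$. By the Cauchy–Schwarz inequality and Parseval's identity,
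$$\sum_k|\hat\phi(k)|\lesssim\omega^{-1/2}\big(\|\phi\|_2^2+\omega^2\|\partial_\xi\phi\|_2^2\big)^{1/2}\lesssim\omega.$$
So the contribution of $\phi$ to (A.2), which is a convolution, has $\ell^1$ norm $O(\omega)$.

For $\psi$, deform the arc onto the two radii $z=te^{\pm i\omega}$, $0\le t\le1$. No poles are crossed. On these radii $|\psi|\le3(1-t)$ and $|z-q_i|\ge\omega/\pi$, so (A.1) gives $|G|\le e^{J(1-t)/2}$. For $j\ge J$ the contribution is therefore
$$\lesssim\int_0^1(1-t)e^{-j(1-t)/2}\,dt\lesssim j^{-2}.$$
Its sum over $j\ge J$ is $O(1/J)=O(\omega)$.

Now let $J<1/(d\varepsilon)$. We may assume $d\varepsilon\le1$. By the first case, the terms with $j\ge1/(d\varepsilon)$ sum to $O(d\varepsilon)$. For smaller $j$ use the contour $|z-1|=4d\varepsilon$. There $|z|^j\le e^4$, and $|G|\le e^4$ by (A.1). So each of these $O(1/(d\varepsilon))$ terms is $O(d^2\varepsilon^2)$. ∎

### A.2. Polynomial approximation

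The second estimate is a weighted form of Jackson's theorem; see [5] for the classical method.

**Lemma A.2.** *Let $1\le\alpha\le m$ and $U(x)=(1+\alpha x)^{-2}$. Let $\Phi\in C^1[0,\infty)$ satisfy $|\Phi|\le2$ and $|\Phi'(x)|\le B(1+\alpha x)^{-3}$. Then some polynomial $p$ of degree at most $m$ satisfies*
$$|\Phi(x)-p(x)|\lesssim\frac B{\sqrt{\alpha m}}U(x)+e^{x-4m}\qquad(x\ge0).$$

**Proof.** Put $x=8m\sin^2\xi$. Convolve $\Phi$, as a $\pi$-periodic function of $\xi$, with the probability density $Q(t)$ on $[-\pi/2,\pi/2]$ proportional to $(\sin Nt/\sin t)^8$, where $N=\lfloor m/4\rfloor+1$. The result is a polynomial $p(x)$ of degree at most $m$, with $|p|\le2$ on $[0,8m]$.

We have $Q(t)\lesssim m(1+m|t|)^{-8}$ and $|\partial_\xi\Phi|\le B\sqrt{8m/\alpha}\,U$. Shifting $\xi$ by $t$ multiplies $U$ by at most $(1+3m|t|)^4$. Hence on $[0,8m]$,
$$|\Phi-p|\le B\sqrt{8m/\alpha}\;U\int Q(t)|t|(1+3m|t|)^4\,dt\lesssim\frac B{\sqrt{\alpha m}}U.$$
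For $x>8m$, the extremal property of Chebyshev polynomials gives $|p(x)|\le2(x/2m)^m\le2e^{x/2}$. So $|\Phi-p|\le4e^{x-4m}$ there. ∎

## Appendix B

### B.1. The two-state chain

Let $\mathcal S=\{0,1\}$, $C=\{0\}$, $P(0,0)=1/2$ and $P(1,1)=R^{-2}$. Then $b_1=1/2$ and $b_n=\frac12(1-R^{-2})R^{-2(n-2)}$ for $n\ge2$. The assumptions of Theorem 2.5(ii) hold with $\beta=1/2$ and $L=M=3$.

For this chain, a guarantee of order $\varepsilon^{5/3}$ takes about $\varepsilon^{-2/3}$ moments, but only $O(\log\log(1/\varepsilon))$ tail probabilities. A guarantee of order $\varepsilon$ takes about $\varepsilon^{-2}$ moments.

### B.2. Proof of Theorem 2.5(ii)

Put $\delta=\min\{m^2\varepsilon^2,\sqrt m\,\varepsilon,1\}$. We must show that $\Gamma\asymp\varepsilon\delta$.

*Upper bound.* We treat the enlarged family, and may assume $\delta<1$. Let $J=0$ if $\delta=m^2\varepsilon^2$, and $J=\lceil\sqrt m\rceil$ otherwise. Then $\varepsilon J\le2\delta$. For an integer $2\le h\le1/\varepsilon$, put $n^*=n$ if $n<J+2$ and $n^*=h\lceil n/h\rceil$ otherwise.

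For $f$ in the space $E$ of Lemma 5.1, the sequence $g_j=f(j+2)R^{-2j}$ satisfies the assumptions of Lemma A.1 with $d\le2m+2$. Telescoping $f(n^*)-f(n)$ and using both bounds on $b_n$, we get
$$\sum_{n\ge2}b_n|f(n)-f(n^*)|\lesssim h\varepsilon\sum_{j\ge J}|R^2g_{j+1}-g_j|\lesssim h\varepsilon\sqrt\delta\sum_j|g_j|\lesssim h\sqrt\delta\sum_{n\ge2}b_n|f(n)|.$$
The middle step uses Lemma A.1 and $R^2-1\lesssim\varepsilon\le\sqrt\delta$.

Take $h=\lfloor c/\sqrt\delta\rfloor$ with $c$ small. If $h<2$, then $\delta\gtrsim1$ and there is nothing to prove. Otherwise (5.1) holds, and the law from Lemma 5.1 satisfies
$$\Delta_a(2\pi/h)\le2\pi^2h^{-2}+4M\varepsilon J\lesssim\delta.$$
Lemma 3.1 gives the upper bound.

*Lower bound.* Let $a\in\mathcal K(b,F_m)$, and let $\eta\in(0,1)$ be a small constant chosen below. If $m<\eta^{-2}$, the bound $\Gamma\gtrsim\varepsilon^3$ suffices, so let $m\ge\eta^{-2}$. By Lemma 3.1 and (3.2), it is enough to show that $\Delta_a(\theta)\gtrsim\delta$ for $c_0\varepsilon\le\theta\le\eta^2\sqrt\delta$.

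Put $\vartheta=\theta/\varepsilon$ and $\alpha=\max\{1,\vartheta^2/(\eta^2m)\}$. From $c_0\le\vartheta\le\eta^2m$ and $\delta^2\le m\varepsilon^2$ we obtain
$$\alpha\le\min\{\vartheta/c_0,\eta^2m\},\qquad\max\{\vartheta,\alpha\}\le\eta\sqrt{\alpha m},\qquad1/\alpha\ge\delta.$$

Let $\mu$ and $\mu'$ put the masses $b_n$ and $a_n$, respectively, at the points $\varepsilon n$ for $n\ge2$. These measures agree on polynomials of degree at most $m$, and both integrate $e^x$ to at most $L$. So for $\Phi$ as in Lemma A.2 with $B=\vartheta+6\alpha$,
$$\Big|\int\Phi\,d(\mu'-\mu)\Big|\lesssim\eta\int U\,d(\mu+\mu')+\frac\eta\alpha.\tag{B.1}$$
Here and below the implied constants do not depend on $\eta$.

We have $\int U\,d\mu\le M/\alpha$. For small $\eta$, taking $\Phi=U$ in (B.1) gives $\int U\,d\mu'\lesssim1/\alpha$. So the right side of (B.1) is $O(\eta/\alpha)$.

Now take $\Phi(x)=(1-\cos\vartheta x)(1+\alpha x)^{-3}$ and $N=\lceil2\pi/(c_0\alpha\varepsilon)\rceil$. Then $\varepsilon N\asymp1/\alpha$ and $|\sum_{n=2}^{N+1}\cos n\theta|\le\pi/\theta\le N/2$. The lower bound on $b_n$ gives
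$$\int\Phi\,d\mu\gtrsim\varepsilon\sum_{n=2}^{N+1}(1-\cos n\theta)\gtrsim\frac1\alpha.$$
For $\eta$ small enough, (B.1) now yields $\Delta_a(\theta)\ge\int\Phi\,d\mu'\gtrsim1/\alpha\ge\delta$. ∎
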